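\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Def.}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\Bel}{\mathrm{Below}}
\newcommand{\Inc}{\mathrm{Inc}}

\title{A note on the square-root complexity of the\\ complete substructure problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gon\c{c}alves and Porto's main theorem on causal ordering says that it is
NP-complete to decide whether a complete structure of $m$ equations has a
complete substructure of a given size. We determine how hard this problem is.
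First we reduce 3-SAT with $s$ clauses to instances with only $s^{2+o(1)}$
equations, at most three variables per equation and at most three occurrences
per variable. Then we solve all instances deterministically in time
$2^{O(\sqrt{m\log m})}$. Under the Satisfiability Hypothesis the complexity is
therefore $2^{m^{1/2\pm o(1)}}$, where earlier methods leave the exponent
between $1/3$ and $1$. We also show that the problem is solvable in time
$m^{O(w)}$ when every block of strongly coupled variables has size at most $w$,
and that it is W[1]-hard in $w$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Simon's theory of causal ordering studies a system of equations through its
self-contained parts \cite{simon}. These \emph{complete substructures} are the
sets of equations that mention exactly as many variables as they have members.
For instance, in the system $f_1(x_1,x_2)$, $f_2(x_1,x_2)$, $f_3(x_2,x_3)$, the
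first two equations can be solved without the third, but no single equation can
be solved alone.

Gon\c{c}alves and Porto formulated the Complete Substructure Decision Problem
(CSDP), which asks whether a system of $m$ equations has such a part of a given
size. Their main theorem states that CSDP is NP-complete \cite[Theorem~1]{gp}.
It leaves open how much time the problem needs, and which feature of a system
makes it hard.

This note answers both questions. After stating the problem
(\S\ref{sec:problem}), we strengthen the hardness theorem to a reduction from
3-SAT of nearly quadratic size (\S\ref{sec:hard}, Theorem~\ref{thm:hard}). We
then give an algorithm that runs in time $2^{O(\sqrt{m\log m})}$, and one that
is polynomial when the groups of simultaneous equations have bounded size
(\S\ref{sec:alg}, Theorem~\ref{thm:alg}). Both theorems are unconditional.
Under the hypothesis recalled next, each shows that the other is essentially
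optimal.

\subsection{Informal Preliminaries}\label{subsec:prelim}

A complete system splits into \emph{blocks} of equations that must be solved
simultaneously. A complete substructure is a union of blocks that includes
everything on which it depends. If we take the blocks one at a time in causal
order, we approach the target size but may jump over it. We shall see that, when
blocks have size at most $w$, this can be repaired by guessing fewer than $2w$
blocks. There are at most $m/w$ larger blocks, and balancing the two quantities
produces the square root.

Lower bounds on running time need an assumption. In view of the recently
announced refutations of the Exponential Time Hypothesis, by slightly
subexponential algorithms (see \cite{mit}), we use the weaker
\emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt \cite{sh,mit}. We need
it in this form: for no $\varepsilon>0$ can 3-SAT with $s$ clauses be decided in
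time $2^{O(s^{1-\varepsilon})}$.

\subsection{Related Work}\label{subsec:related}

\textbf{Hardness.} CSDP amounts to finding a closed vertex set of a given size in
a digraph. In other guises it was proved NP-complete by Feige and Yahalom (oneway
bisection \cite{fy}) and by Chen and Kanj (constrained minimum vertex cover in
bipartite graphs \cite{ck}). Weighted versions are treated in \cite{jn} and, for
bounded degree, in \cite{gmt}. The usual reduction from Clique, with heavy
vertices and light edges, turns $s$ clauses into $\Theta(s^3)$ equations. Under
SH it excludes only time $2^{O(m^{1/3-\varepsilon})}$. Kumabe \cite{kumabe}
recently transferred near-exponential lower bounds from 3-SAT to Minimum
Bisection, but in terms of the cut size, whereas we must control the size of the
whole instance. The argument in \cite{gp} starts from a biclique problem and
assumes that the instance has a special form. We do not rely on it.

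\textbf{Algorithms.} Chen and Kanj \cite{ck} obtain time $1.26^m m^{O(1)}$, and
further branching lowers the base \cite{wxl}. The closest work is by K\"unnemann
and Marx \cite{km}, who find a closed set of size $\ell$ in time
$f(\ell)\,m^{4\sqrt\ell+O(1)}$. Their factor $f$ is at least exponential, so the
bound is meant for small targets and gains nothing when $\ell=\Theta(m)$. Our
bounds hold for all targets. We know of no earlier algorithm with running time
$2^{O(m^{1-\varepsilon})}$, and of none that is polynomial for every fixed block
size.

\textbf{Techniques.} Guessing the heavy blocks is a step of \cite{km}. Keeping a
running sum near its target is Pisinger's balancing idea \cite{pisinger}.
Enlarging the set of acceptable targets resembles arguments for congruency
constraints \cite{nsz}. Low-degree polynomials were used to prove hardness of
biclique and dense subgraph problems by Khot \cite{khot}. Using only lines whose
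directions form a small-bias set is due to Ben-Sasson et al.\ \cite{bsvw}, and
our directions are the powering construction of Alon et al.\ \cite{aghp}. The new
ingredients are Propositions~\ref{prop:quadratic} and~\ref{prop:antichain}.

\section{The Complete Substructure Problem}\label{sec:problem}

We write $\Vars(\mathcal E')$ for the set of variables that occur in a set
$\mathcal E'$ of equations. As in the hardness argument of \cite{gp}, only the
pattern of occurrences matters. Logarithms are to base two.

\begin{definition}\label{def:structure}
A \textbf{complete structure} $\mathcal S(\mathcal E,\mathcal V)$ of size $m$
consists of $m$ equations over $m$ variables such that
$|\Vars(\mathcal E')|\ge|\mathcal E'|$ for all
$\mathcal E'\subseteq\mathcal E$. A nonempty $\mathcal E'$ for which equality
holds is a \textbf{complete substructure}, of size $|\mathcal E'|$.
\end{definition}

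\begin{framed}\noindent
(CSDP). The input is a complete structure of size $m$ and an integer
$1\le\ell<m$. Decide whether some complete substructure has size $\ell$.
\end{framed}

By Hall's theorem there is a bijection $\varphi:\mathcal E\to\mathcal V$ that
sends each equation to one of its variables. Bipartite matching finds one in
polynomial time, as in Nayak's approach to causal ordering \cite{nayak}. The
\emph{causal graph} on $\mathcal V$ has an arc $x\to\varphi(f)$ for each equation
$f$ and each variable $x\ne\varphi(f)$ of $f$.

\begin{definition}\label{def:blocks}
The \textbf{blocks} are the strong components of the causal graph. They form a
poset $P$, with $p\le p'$ if $p'$ is reachable from $p$. The \textbf{weight}
$\omega(p)$ of a block is its number of variables, and
$\omega(I)=\sum_{p\in I}\omega(p)$. An \textbf{ideal} is a downward closed subset
of $P$.
\end{definition}

The following fact belongs to the Dulmage--Mendelsohn theory \cite{dm}.

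\begin{lemma}\label{lem:ideals}
The complete substructures of size $\ell$ correspond under $\varphi$ to the
ideals of weight $\ell$.
\end{lemma}
\begin{proof}
We always have $\varphi(\mathcal E')\subseteq\Vars(\mathcal E')$, so
$\mathcal E'$ is complete exactly when these sets are equal. That means that no
arc enters $\varphi(\mathcal E')$, or equivalently that it is the union of the
blocks of an ideal.
\end{proof}

\begin{example}\label{ex:main}
Consider $f_1(x_1,x_2)$, $f_2(x_1,x_2)$, $f_3(x_3,x_4)$, $f_4(x_4,x_5)$,
$f_5(x_3,x_5)$ and $f_6(x_1,x_3,x_6)$. The blocks are $p_1=\{x_1,x_2\}$,
$p_2=\{x_3,x_4,x_5\}$ and $p_3=\{x_6\}$, with $p_1,p_2<p_3$. The complete
substructures have sizes $2$, $3$, $5$ and $6$.
\end{example}

\begin{remark}\label{rmk:minimal}
The inclusion-minimal complete substructures correspond to the minimal elements
of $P$. So they can be listed in polynomial time, and so can those of least size.
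The NP-hardness claimed for that task in \cite[Corollary~1]{gp} thus fails unless
P${}={}$NP. The difficulty of CSDP comes from prescribing the size.
\end{remark}

\section{Hardness of CSDP}\label{sec:hard}

\subsection{From Set Families to Structures}

We pass through the decision form of the Minimum $k$-Union problem.

\begin{framed}\noindent
(UNION). The input is a set $U$, a list $A_1,\dots,A_N$ of subsets of $U$
(repetitions allowed), and integers $1\le k\le N$ and $0\le t<|U|$. Decide
whether some $t$-element subset of $U$ contains at least $k$ members of the list.
\end{framed}

This is the biclique problem ENCD of \cite{gp}: join $j$ to $u$ when
$u\notin A_j$, and ask for a biclique on $k$ indices and $|U|-t$ elements. The
next lemma is a form of the usual gadget with heavy and light items
(cf.\ \cite{jn,km}).

\begin{lemma}\label{lem:union}
Given an instance of UNION and an integer $w>k$, one can build an equivalent
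instance of CSDP of size $m=w|U|+N$, in time polynomial in $m$, whose blocks have
sizes $1$ and $w$. If $w>N$ and all $|A_j|\le2$, then each equation has at most
three variables and each variable occurs in at most three equations.
\end{lemma}
\begin{proof}
For $u\in U$ and $i\in\mathbb Z/w\mathbb Z$, take an equation on $x_{u,i}$ and
$x_{u,i+1}$, matched to $x_{u,i}$. For each $j\le N$, take an equation on a new
variable $y_j$ and the variables $x_{u,\,j\bmod w}$ with $u\in A_j$, matched to
$y_j$. The matching shows that the structure is complete, and the degree bounds
are immediate. The blocks are a cycle of weight $w$ for each $u$, and the
singletons $\{y_j\}$. The block $\{y_j\}$ lies above the cycles of the elements
of $A_j$, and there are no other relations.

Put $\ell=tw+k$. A solution of UNION gives an ideal with $t$ cycles and $k$
singletons. Conversely, let an ideal with $a$ cycles and $b$ singletons have
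weight $\ell$. Then $b\equiv k\pmod w$, and $k<w$ forces $b\ge k$ and $a\le t$.
So at least $k$ members of the list lie in a set of at most $t$ elements, which
we may enlarge to size $t$.
\end{proof}

\subsection{A Reduction of Nearly Quadratic Size}

Lemma~\ref{lem:union} squares the size, so we need a reduction of nearly linear
size from 3-SAT to UNION. The obstacle is negation. We would like to represent a
truth value by two bits $x_v,y_v$ with $x_v+y_v=1$. But UNION can only reward
choosing elements together, so a solution might take both bits at some places and
neither at others. Linking all pairs of places prevents this, at quadratic cost.
We link only the pairs in a sparse expander, and use parity checks to pay for the
resulting error.

\begin{lemma}\label{lem:lines}
For all large $s$ one can construct, in time polynomial in $s$, a set $\Omega$ of
$n=s^{1+o(1)}$ points, a subset $\Omega_0$ of $6s$ points, and a list
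$\mathcal L$ of subsets of $\Omega$, called lines, with the following properties.
Each line has $q$ points, where $q=s^{o(1)}$ is even. Each point is on exactly
$D$ lines, where $8\le D\le q^6$. Moreover:
\begin{itemize}
\item[(a)] every map $\Omega_0\to\{0,1\}$ extends to a map $\Omega\to\{0,1\}$
whose sum on each line is even;
\item[(b)] for all $g\in\mathbb R^\Omega$, summing over ordered pairs,
\[
\Lambda(g):=\sum_{L\in\mathcal L}\ \sum_{\substack{u,v\in L\\u\ne v}}g_ug_v
\ \le\ \frac{D}{8q}\sum_v g_v^2+\frac{qD}{n}\Big(\sum_v g_v\Big)^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We use the affine lines of $\mathbb F_q^r$ in a small set of directions. See
Appendix~\ref{app:lines}.
\end{proof}

\begin{proposition}\label{prop:quadratic}
From a 3-CNF formula with $s$ clauses one can compute, in polynomial time, a set
$U$ of bits, an integer $0<t<|U|$, and a multilinear quadratic polynomial $H$ in
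these bits, with integer coefficients, such that:
\begin{itemize}
\item[(i)] no quadratic coefficient is positive;
\item[(ii)] $|U|$ and the sum of the absolute values of the quadratic
coefficients are at most $s^{1+o(1)}$, and all linear coefficients have absolute
value at most $s^{o(1)}$;
\item[(iii)] the formula is satisfiable if and only if $H\le0$ for some
assignment with exactly $t$ ones.
\end{itemize}
\end{proposition}
\begin{proof}
Each point with $x_v=y_v$ violates $D$ parity checks, and by
Lemma~\ref{lem:lines}(b) it gains only about $D/2$ in return. See
Appendix~\ref{app:quadratic}.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a deterministic polynomial-time reduction from 3-SAT to CSDP that maps a
formula with $s$ clauses to a structure of size $m\le s^{2+o(1)}$. Each equation
has at most three variables, each variable occurs in at most three equations, and
the blocks have just two sizes, $1$ and some $w\le s^{1+o(1)}$. In particular,
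CSDP is NP-complete on structures with these degree bounds and two block sizes.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:quadratic} and write
\[
-H=c+\sum_i b_i\xi_i+\sum_{i<j}b_{ij}\xi_i\xi_j,\qquad b_{ij}\ge0 .
\]
Let $\Gamma=\max_i|b_i|$. Form a list with $b_i+\Gamma$ copies of each set
$\{i\}$ and $b_{ij}$ copies of each set $\{i,j\}$. By (ii) its length is
$N\le s^{1+o(1)}$. A $t$-element set with indicator vector $\xi$ contains exactly
$-H(\xi)-c+\Gamma t$ members of the list. By (iii), the formula is satisfiable
exactly when this number can reach $k=\Gamma t-c$. If $k<1$ or $k>N$, we know the
answer and output a fixed instance. Otherwise we apply Lemma~\ref{lem:union} with
$w=N+1$. Membership in NP is clear.
\end{proof}

\begin{corollary}\label{cor:lower}
Under SH, for no $\varepsilon>0$ is CSDP solvable in time
$2^{O(m^{1/2-\varepsilon})}$, or in time $m^{O(w^{1-\varepsilon})}$, where $w$ is
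the largest block size. Unconditionally, CSDP is W[1]-hard with parameter $w$.
\end{corollary}
\begin{proof}
We may assume $\varepsilon<1/2$. By Theorem~\ref{thm:hard}, either running time
would decide 3-SAT in time $2^{O(s^{1-\varepsilon/2})}$.

For the last claim we use the standard reduction from the W[1]-hard problem
$k$-Clique to UNION. Take a graph on $\nu>k$ vertices. Let $A_v$ consist of the
edges at $v$ and $\nu-\deg(v)$ private elements, and let $U=\bigcup_vA_v$. If $k$
vertices span $e$ edges, their sets have a union of size $k\nu-e$. So
$t=k\nu-\binom k2$ gives an equivalent instance, and
$t<\nu^2-\binom\nu2\le|U|$. Now apply Lemma~\ref{lem:union} with $w=k+1$.
\end{proof}

\section{A Subexponential Algorithm for CSDP}\label{sec:alg}

By Lemma~\ref{lem:ideals} we may work with a finite poset $P$ that has positive
integer weights. We number its elements $p_1,p_2,\dots$ so that $p_i<p_j$ implies
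$i<j$.

\subsection{Small Blocks}

An \emph{antichain} is a set of pairwise incomparable elements.

\begin{definition}\label{def:candidate}
For an antichain $F$, let $\Bel(F)$ be the set of elements strictly below some
member of $F$. Let $\Inc(F)$ be the set of elements outside $F$ that are
incomparable with all its members. For $X\subseteq F$ and $0\le j\le|P|$, define
the \textbf{candidate}
\[
C(F,X,j)=\Bel(F)\cup X\cup\big(\Inc(F)\cap\{p_1,\dots,p_j\}\big).
\]
\end{definition}

Every candidate is an ideal. Indeed, an element strictly below a member of
$\Bel(F)\cup X$ lies in $\Bel(F)$. An element strictly below a member of
$\Inc(F)$ has a smaller index than that member. It can be neither in $F$ nor
above an element of $F$, so it lies in $\Bel(F)\cup\Inc(F)$.

\medskip\noindent\textbf{Example~\ref{ex:main}} (continued).
The candidates with $F=\varnothing$ have weights $0,2,5,6$, and so they miss $3$.
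With $F=\{p_1\}$ we get $C(F,\varnothing,2)=\{p_2\}$, of weight $3$.
\medskip

A small antichain always suffices, however large the poset and the target are.

\begin{proposition}\label{prop:antichain}
Let all weights lie in $\{1,\dots,w\}$. If $P$ has an ideal of weight $\ell$,
then some candidate $C(F,X,j)$ with $|F|\le2w-1$ has weight $\ell$.
\end{proposition}
\begin{proof}
We fix a window of $2w$ weights around $\ell$, and count those that can be
corrected to $\ell$ by changing $X$. As long as no candidate succeeds, one more
element of $F$ increases this count. See Appendix~\ref{app:antichain}.
\end{proof}

\subsection{Arbitrary Blocks}

Algorithm~\ref{alg:main} tries all choices for the heavy blocks and applies
Proposition~\ref{prop:antichain} to what remains.

\begin{algorithm}[ht]
\caption{Find an ideal of a given weight.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Small}{$P,\ell,w$}\Comment{all weights are at most $w$}
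\ForAll{antichains $F$ with $|F|<2w$, all $X\subseteq F$, all $0\le j\le|P|$}
  \If{$\omega(C(F,X,j))=\ell$} \Return $C(F,X,j)$ \EndIf
\EndFor
\State \Return failure
\EndProcedure
\Statex
\Procedure{Exact}{$P,\ell$}\Comment{the total weight is $m\ge2$}
\State $w\gets\lceil\sqrt{m/\log m}\,\rceil$;\quad $B\gets\{p\in P:\omega(p)>w\}$
\ForAll{$Y\subseteq B$}
  \State $P_{\rm in}\gets\{p: p\le y\text{ for some }y\in Y\}$
  \State $P_{\rm out}\gets\{p: p\ge y\text{ for some }y\in B\setminus Y\}$
  \If{$P_{\rm in}\cap P_{\rm out}=\varnothing$}
    \State $I\gets\textsc{Small}\big(P\setminus(P_{\rm in}\cup P_{\rm out}),\
       \ell-\omega(P_{\rm in}),\ w\big)$
    \If{$I\ne{}$failure} \Return $P_{\rm in}\cup I$ \EndIf
  \EndIf
\EndFor
\State \Return failure
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
CSDP can be solved, and a substructure found when one exists, deterministically
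and in polynomial space,
\begin{itemize}
\item[(a)] in time $m^{O(w)}$ if all blocks have size at most $w$;
\item[(b)] in time $2^{O(\sqrt{m\log m})}$ in general.
\end{itemize}
\end{theorem}
\begin{proof}
The poset is computed in polynomial time. Procedure \textsc{Small} is correct by
Proposition~\ref{prop:antichain}. It examines at most $(2m+1)^{2w-1}$ pairs
$(F,X)$, each in polynomial time. This proves (a).

For (b), fix $Y\subseteq B$. An ideal that meets $B$ in exactly $Y$ contains
$P_{\rm in}$ and avoids $P_{\rm out}$. So these two sets are disjoint, and the
ideal has the form $P_{\rm in}\cup I$, where $I$ is an ideal of the remaining
poset. Conversely, each such union is an ideal of $P$, since $P_{\rm in}$ is
downward closed and $P_{\rm out}$ is upward closed. The remaining poset avoids
$B$, so its weights are at most $w$. Hence \textsc{Exact} is correct. As
$|B|\le m/w$, it takes time
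\[
2^{m/w}\,(2m+1)^{2w}\,m^{O(1)}=2^{O(\sqrt{m\log m})}.
\]
Both enumerations use polynomial space.
\end{proof}

The same algorithm improves the exponential bounds of \cite{ck,wxl} for
constrained minimum vertex cover.

\begin{corollary}\label{cor:cover}
Let $G$ be a bipartite graph with sides $V_1,V_2$, and let $k=k_1+k_2$. In time
$2^{O(\sqrt{k\log k})}|G|^{O(1)}$ one can decide whether some minimum vertex
cover has at most $k_i$ vertices in $V_i$ for $i=1,2$.
\end{corollary}
\begin{proof}
Find a maximum matching $M$, and reject if $|M|>k$. By K\H{o}nig's theorem, the
minimum covers are the covers that consist of one end of each edge of $M$. Encode
such a choice by the set $I\subseteq M$ of edges whose end in $V_2$ is taken, and
write $e_a$ for the edge of $M$ at a matched vertex $a$. An edge $ab$ of $G$,
with $a\in V_1$, imposes $e_a\in I\Rightarrow e_b\in I$ if both ends are matched.
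It imposes $e_b\in I$ if $a$ is unmatched, and $e_a\notin I$ if $b$ is unmatched.
Propagate the forced values and contract the strong components of the remaining
implications. The choices left are the ideals of a poset of total weight at most
$k$. Run \textsc{Exact} for each weight that gives $|M|-k_1\le|I|\le k_2$.
\end{proof}

\begin{remark}\label{rmk:optimal}
Theorem~\ref{thm:hard} is optimal in three respects. First, by
Theorem~\ref{thm:alg}(b), a reduction with $m=O(s^{2-\varepsilon})$ would refute
SH. Second, with a single block size the problem is a divisibility test. Third,
suppose that one of the degree bounds is lowered to two. Then all in-degrees, or
all out-degrees, of the causal graph are at most one. Its strong components form
a forest, and dynamic programming over subtrees lists the attainable sizes in
polynomial time.
\end{remark}

\section{Conclusions}

We have sharpened the NP-completeness of CSDP to nearly matching bounds on its
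running time. In summary:
\begin{itemize}
\item By Theorem~\ref{thm:hard}, sparse structures with $s^{2+o(1)}$ equations
and two block sizes already express 3-SAT with $s$ clauses.
\item By Theorem~\ref{thm:alg}(b), CSDP is solvable in time
$2^{O(\sqrt{m\log m})}$. By Corollary~\ref{cor:lower}, the exponent $1/2$ is
optimal under SH. Whether the logarithm is needed remains open.
\item By Theorem~\ref{thm:alg}(a), the problem is polynomial for every fixed
bound $w$ on the block size. By Corollary~\ref{cor:lower}, the degree of the
polynomial must grow with $w$ unless FPT${}={}$W[1].
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:lines}}\label{app:lines}

\textbf{Parameters.} Let $r=\lceil\sqrt{\log s}\,\rceil$ and
$d=\lceil(6s)^{1/r}\rceil$. For large $s$ we have $r\ge2$ and $d\ge16$. Let $q$
be the least power of two with $q\ge rd$, and let $\Omega=\mathbb F_q^r$. Then
\[
16r\le q\le4r(6s)^{1/r}=s^{o(1)},\qquad
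6s\le n=q^r\le(4r)^r\cdot6s=s^{1+o(1)}.
\]

\textbf{Lines.} Let $\tau:\mathbb F_{q^3}\to\mathbb F_q$ be a nonzero
$\mathbb F_q$-linear map. For $\alpha,\beta\in\mathbb F_{q^3}$ put
\[
\delta(\alpha,\beta)=\big(\tau(\beta),\tau(\beta\alpha),\dots,
\tau(\beta\alpha^{r-1})\big)\in\Omega .
\]
Let $\Delta$ be the list of those vectors $\delta(\alpha,\beta)$ that are
nonzero, with multiplicity, and let $D$ be its length. The first coordinate is
nonzero for a fraction $1-1/q$ of the pairs, so $q^6/2\le D\le q^6$. For each
entry $\delta$ of $\Delta$, put into $\mathcal L$ the $n/q$ affine lines of
direction $\delta$. Every point is on exactly $D$ lines, counted with
multiplicity.

\textbf{Property (a).} Consider the $d^r\ge6s$ monomials in $r$ variables whose
exponents are all less than $d$. As $d\le q$, they are linearly independent as
functions $\Omega\to\mathbb F_q$. On a line, each restricts to a univariate
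polynomial of degree at most $r(d-1)\le q-2$. Such a polynomial sums to zero over
$\mathbb F_q$, because $\sum_{c\in\mathbb F_q}c^i=0$ for $0\le i\le q-2$. Hence
the line--point incidence matrix has nullity at least $6s$ over $\mathbb F_q$.
Its entries lie in the subfield $\mathbb F_2$, so it has the same nullity over
$\mathbb F_2$. Gaussian elimination now finds $6s$ free coordinates of its binary
kernel, and we take them as $\Omega_0$.

\textbf{Property (b).} The form $\Lambda$ is the quadratic form of the symmetric
operator
\[
(Ag)_v=\sum_{\delta\in\Delta}\ \sum_{c\in\mathbb F_q\setminus\{0\}}g_{v+c\delta}.
\]
Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. The
functions $v\mapsto\chi(\eta\cdot v)$, for $\eta\in\Omega$, form an orthogonal
eigenbasis, with eigenvalues
\[
\lambda_\eta=\sum_{\delta\in\Delta}\big(q\,\mathbf 1[\eta\cdot\delta=0]-1\big).
\]
Thus $\lambda_0=(q-1)D$. Now let $\eta\ne0$. Extending the sum to all pairs
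$(\alpha,\beta)$ only adds positive terms. We have
$\eta\cdot\delta(\alpha,\beta)=\tau(\beta\,h(\alpha))$, where
$h(\alpha)=\sum_{i=1}^r\eta_i\alpha^{i-1}$ is a nonzero polynomial. If
$h(\alpha)\ne0$, then exactly a fraction $1/q$ of the values of $\beta$ give
zero, so this $\alpha$ contributes $0$. Each of the fewer than $r$ roots of $h$
contributes $(q-1)q^3$. Therefore
\[
\lambda_\eta\le rq^4\le q^5/16\le D/(8q).
\]
The projection of $g$ on the constants has squared norm $(\sum_vg_v)^2/n$, and
the orthogonal part has squared norm at most $\sum_vg_v^2$. This gives (b). \qed

\section{Proof of Proposition~\ref{prop:quadratic}}\label{app:quadratic}

By repeating literals and clauses, we may assume that each clause has three
literals and that $s$ is large. Apply Lemma~\ref{lem:lines}. Assign distinct
points of $\Omega_0$ to the at most $3s$ variables of the formula and to the $3s$
occurrences of literals. We call the latter points \emph{selectors}.

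\textbf{Construction.} Each point $v\in\Omega$ has two \emph{main bits}
$x_v,y_v$, and we put $g_v=x_v+y_v-1$. The polynomial is
\[
H=R+M+\Phi-2q\,\Lambda(g),
\]
made multilinear by the rule $\xi^2=\xi$. Its parts are as follows.

\emph{Checks.} For each line $L$ and each $v\in L$, form the two sums
\[
Y_{v,L}=x_v+\sum_{u\in L\setminus\{v\}}x_u,\qquad
Y'_{v,L}=1+y_v+\sum_{u\in L\setminus\{v\}}x_u .
\]
We treat these as $2nD$ separate checks, even when two expressions coincide. Each
check $Y$ gets its own \emph{counter bits} $z_1,\dots,z_{q/2}$ and contributes to
$R$ the term
\begin{equation}\label{eq:check}
Y^2-4Y\sum_iz_i+4\sum_i(2i-1)z_i\ \ge\ \Big(Y-2\sum_iz_i\Big)^2 .
\end{equation}
The inequality holds because any $a$ distinct positive odd numbers sum to at
least $a^2$. It is an equality when the ones among the $z_i$ come first. So the
term is nonnegative, and it is at least $1$ when $Y$ is odd. When $Y$ is even we
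have $0\le Y\le q$, and the term can be made zero. There are $Z=nqD$ counter bits
in all.

\emph{Copies.} Each main bit $\xi$ gets $K=8q^3D$ \emph{copies} $\xi'$. The
polynomial $M$ is the sum of $(\xi-\xi')^2$ over all copies. It counts the copies
that differ from their originals.

\emph{Clauses.} Consider a clause with selectors $a_1,a_2,a_3$. Let $\theta_i$ be
$x_v$ if its $i$th literal is the variable at the point $v$, and $y_v$ if it is
the negation of that variable. The clause contributes to $\Phi$ the term
\begin{equation}\label{eq:clause}
1-\sum_ix_{a_i}+2\sum_{i<j}x_{a_i}(1-y_{a_j})+\sum_ix_{a_i}(1-\theta_i).
\end{equation}
This is always at least $-2$. If $g$ vanishes on the three selectors, it equals
\begin{equation}\label{eq:honest}
\Big(\sum_ix_{a_i}-1\Big)^2+\sum_ix_{a_i}(1-\theta_i)\ \ge\ 0 .
\end{equation}

Finally, add $Z$ \emph{idle bits}, which do not occur in $H$. Then
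$|U|=2(K+1)n+2Z$, and we set $t=(K+1)n+Z$.

\textbf{Property (i).} Products of two different bits with a positive coefficient
arise only from the squares $Y^2$. Fix a line $L$ and distinct points $u,v\in L$.
The $2q$ checks of $L$ contribute at most $4q$ to the coefficient of $x_ux_v$,
and $2$ to each of those of $x_uy_v$ and $y_ux_v$. Their squares contain no
products of any other kind. In $-2q\Lambda(g)$, the same line contributes
$-4q\,g_ug_v$, and hence $-4q$ to each of these three coefficients. Summing over
the lines proves (i).

\textbf{Property (ii).} Since $D\le q^6$, we have $|U|\le nq^{O(1)}$. In the
expansion of $R+M-2q\Lambda(g)$, each bit occurs in $q^{O(1)}$ terms, each with a
coefficient of absolute value $q^{O(1)}$. The expansion of $\Phi$ has $O(s)$
terms with bounded coefficients. Its linear terms involve only selectors, and each
selector belongs to one clause. As $n=s^{1+o(1)}$ and $q=s^{o(1)}$, (ii) follows.

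\textbf{Property (iii), `only if'.} Take a satisfying assignment, and set $x$
accordingly on the points of the variables. In each clause, set $x$ to $1$ on the
selector of one true literal and to $0$ on the other two selectors. Extend $x$ by
Lemma~\ref{lem:lines}(a), and put $y=1-x$. Then $g=0$ and $\Phi=0$. Each
$Y_{v,L}$ is even, and so is $Y'_{v,L}=Y_{v,L}+2-2x_v$. We can thus set the
counters so that $R=0$. Let all copies agree with their originals, so that $M=0$
and $H=0$. The main bits and copies have exactly $(K+1)n$ ones, and the counters
have at most $Z$. The idle bits bring the total to $t$.

\textbf{Property (iii), `if'.} Take any assignment with exactly $t$ ones. Put
$\gamma=\sum_vg_v^2$ and $\sigma=\sum_vg_v$. Since $g_v\in\{-1,0,1\}$, the number
$\gamma$ counts the points with $x_v=y_v$, and $|\sigma|\le\gamma\le n$.

If $x_v=y_v$, then $Y'_{v,L}=Y_{v,L}+1$ for each of the $D$ lines $L$ through
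$v$, so one of these two checks is odd. Also, at most $\gamma$ clauses have a
selector on which $g$ is nonzero. By \eqref{eq:check}--\eqref{eq:honest},
\begin{equation}\label{eq:cost}
R\ge D\gamma,\qquad \Phi\ge-2\gamma .
\end{equation}
The number of ones among the main bits and copies differs from $(K+1)(n+\sigma)$
by at most $M$. The number among the counter and idle bits differs from $Z$ by at
most $Z$. As the total is $t$, we get $(K+1)|\sigma|\le M+Z$. Hence
\[
\frac{\sigma^2}{n}\le\frac{\gamma}{n}\cdot\frac{M+Z}{K}\le\frac{M+qD\gamma}{K}.
\]
Lemma~\ref{lem:lines}(b) and $K=8q^3D$ now give
\begin{equation}\label{eq:gain}
2q\Lambda(g)\le\frac D4\gamma+\frac{2q^2D}{K}(M+qD\gamma)
=\frac D2\gamma+\frac{M}{4q}.
\end{equation}
From \eqref{eq:cost}, \eqref{eq:gain} and $M\ge0$ we obtain
$H\ge(D/2-2)\gamma$.

Suppose that $H\le0$. Since $D\ge8$, this forces $\gamma=0$. So $y=1-x$ and
$H=R+M+\Phi$, where $R$, $M$ and all the clause terms are nonnegative. Each term
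\eqref{eq:honest} is therefore zero. In each clause exactly one selector has
$x_{a_i}=1$, and its literal has $\theta_i=1$. Thus $x$ satisfies the formula.
\qed

\section{Proof of Proposition~\ref{prop:antichain}}\label{app:antichain}

Let $W=\{\ell-w+1,\dots,\ell+w\}$, a set of $2w$ integers.

\textbf{Walking inside the window.} Let $J$ and $I$ be ideals with weights in
$W$. We claim that one can pass from $J$ to $I$ through ideals with weights in
$W$, changing one element of the symmetric difference $J\triangle I$ at each
step.

Adding to $J$ a minimal element of $I\setminus J$ gives an ideal, and so does
removing from $J$ a maximal element of $J\setminus I$. If $J\subsetneq I$ we add,
and if $I\subsetneq J$ we remove. In both cases the new weight lies between
$\omega(J)$ and $\omega(I)$. If neither ideal contains the other, both moves are
available. We then add when $\omega(J)\le\ell$ and remove when $\omega(J)>\ell$.
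The weight changes by at most $w$, so it stays in $W$. Each move shrinks
$J\triangle I$, and the claim follows by induction.

\textbf{Good pairs.} For an antichain $F$ and $X\subseteq F$, let
$\mathcal I(F,X)$ be the family of ideals $I$ with
$I\setminus\Inc(F)=\Bel(F)\cup X$. Equivalently, $I$ contains $\Bel(F)$, meets
$F$ in $X$, and has no element strictly above a member of $F$. Define the set of
\emph{correctable} weights
\[
T(F,X)=\{\,a\in W:\ a-\omega(X)+\omega(X')=\ell
\text{ for some }X'\subseteq F\,\}.
\]
Call $(F,X)$ \emph{good} if $|T(F,X)|\ge|F|+1$ and some ideal in
$\mathcal I(F,X)$ has its weight in $T(F,X)$.

The pair $(\varnothing,\varnothing)$ is good, because
$T(\varnothing,\varnothing)=\{\ell\}$ and an ideal of weight $\ell$ exists. Choose
a good pair $(F,X)$ with $|F|$ as large as possible. Write $T=T(F,X)$, and fix
$I\in\mathcal I(F,X)$ with $\omega(I)\in T$. Since $T\subseteq W$, we have
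$|F|\le2w-1$.

\textbf{A candidate in the window.} As $j$ grows, the candidates $C(F,X,j)$ run
through members of $\mathcal I(F,X)$, from a subset of $I$ to a superset of $I$.
Their weight grows by at most $w$ per step. Take the least $j$ for which the
weight is at least $\ell-w+1$, and let $J=C(F,X,j)$. If $j=0$, then
$\omega(J)\le\omega(I)\le\ell+w$. If $j>0$, then $\omega(J)\le\ell$. In both cases
$\omega(J)\in W$.

If $\omega(J)\in T$, then $C(F,X',j)$ has weight $\ell$ for some $X'\subseteq F$,
and we are done. It remains to exclude the case $\omega(J)\notin T$.

\textbf{Enlarging the antichain.} Suppose that $\omega(J)\notin T$, and walk from
$J$ to $I$ as above. Only elements of $\Inc(F)$ change, so the walk stays in
$\mathcal I(F,X)$. It has consecutive ideals $J_0,J_1$ with
\[
\omega(J_0)\in W\setminus T,\qquad \omega(J_1)\in T,\qquad
J_0\triangle J_1=\{p\}\subseteq\Inc(F).
\]
Then $F^*=F\cup\{p\}$ is an antichain. Put $X^*=X\cup(J_0\cap\{p\})$. Both
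$J_0\cup\{p\}$ and $J_0\setminus\{p\}$ are ideals, so $J_0$ contains everything
strictly below $p$ and nothing strictly above $p$. Hence
$J_0\in\mathcal I(F^*,X^*)$.

Let $T^*=T(F^*,X^*)$. If $X'$ witnesses $a\in T$, then $X'\cup(J_0\cap\{p\})$
witnesses $a\in T^*$. Thus $T\subseteq T^*$. Next let $X'$ witness
$\omega(J_1)\in T$, and put $X''=X'\cup(J_1\cap\{p\})$. Since $J_0$ and $J_1$
agree outside $p$,
\[
\omega(J_0)-\omega(X^*)+\omega(X'')=\omega(J_1)-\omega(X)+\omega(X')=\ell .
\]
So $\omega(J_0)\in T^*\setminus T$, and $|T^*|\ge|T|+1\ge|F^*|+1$. The pair
$(F^*,X^*)$ is therefore good, which contradicts the choice of $F$. \qed

\end{document}
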